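\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Parallel extragradient-viscosity methods without Lipschitz-type\\ or weak continuity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two explicit parallel methods for a strongly monotone variational inequality over the common
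solutions of countably many pseudomonotone equilibrium problems and demicontractive fixed point problems
in a Hilbert space. For finite families, Hieu proved strong convergence when the bifunctions are
Lipschitz-type continuous and weakly upper semicontinuous. Our methods converge strongly on all of these
problems. Moreover, if the feasible set has nonempty relative interior, neither hypothesis is needed: a sign
condition along line segments suffices, and the bifunctions may be discontinuous and locally unbounded.
The condition on the feasible set is sharp among sets with closed affine hull. When it fails, no explicit
method, even a randomized one, converges weakly to the required solution for all monotone and weakly upper
semicontinuous bifunctions.
\end{abstract}

\section{Introduction}\label{intro}
Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given
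$f:C\times C\to\R$, the equilibrium problem (EP) asks for a point of the set
$$EP(f,C)=\{x\in C: f(x,y)\ge 0,\ \forall y\in C\}.$$
Variational inequality problems (VIP), convex minimization and Nash games can all be written in this form
\cite{BO}. Writing $Fix(S)$ for the set of fixed points of a mapping $S$, we study the following problem.

\begin{problem}\label{P}
Let $I\ne\emptyset$ and $J$ be finite or countable sets. Given bifunctions $f_i$, $i\in I$, mappings
$S_j:C\to C$, $j\in J$, and a strongly monotone operator $F$, find
$x^*\in\Omega:=\bigcap_{i\in I}EP(f_i,C)\cap\bigcap_{j\in J}Fix(S_j)$ such that
\begin{equation}\label{VIP}
\ip{F(x^*)}{y-x^*}\ge 0,\quad\forall y\in\Omega.
\end{equation}
\end{problem}

For $F(x)=x-b$ the solution is the projection $P_\Omega(b)$. Maing\'e and Moudafi \cite{MM} treated one
bifunction and one mapping by coupling Yamada's hybrid steepest descent method \cite{Y} with the resolvent of
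$f$. Resolvent methods extend to countable families \cite{CH,U} and need continuity in the first variable only
along segments. However, they rely on monotonicity, and each step is itself an equilibrium problem.

Explicit methods use only the convex functions $f(x,\cdot)$ at points $x$ that have already been computed.
Following \cite{QMH,VSN}, Hieu \cite{H} used the extragradient steps
\begin{equation}\label{EG}
\begin{cases}
y_n^i=\argmin\{\rho f_i(x_n,y)+\frac12\|x_n-y\|^2:y\in C\},\\
z_n^i=\argmin\{\rho f_i(y_n^i,y)+\frac12\|x_n-y\|^2:y\in C\}.
\end{cases}
\end{equation}
He applied a viscosity step and parallel Mann steps either to the $z_n^i$ furthest from $x_n$ or to a convex
combination of the $z_n^i$. His Theorems 1 and 2 give $x_n\to x^*$ when $I,J$ are finite, $F$ is Lipschitz
continuous, the $S_j$ are demicontractive and demiclosed at zero, and each $f=f_i$ is pseudomonotone, vanishes
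on the diagonal, is convex and subdifferentiable in its second variable, and satisfies on $C$
\begin{gather}
f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\tag{L}\label{L}\\
x_n\wto x\ \Longrightarrow\ \limsup_{n\to\infty}f(x_n,y)\le f(x,y).\tag{W}\label{W}
\end{gather}
Both conditions are restrictive. The Lipschitz-type condition \eqref{L} fails for the variational inequality
associated with $\partial|\cdot|$, and \eqref{W} can fail because of a smooth positive factor
(see Sec.~\ref{example}).

Later work has relaxed these hypotheses in several ways. Self-adaptive step sizes, as in \cite{ATV,IOZ}, avoid
knowing $c_1,c_2$ but retain \eqref{L}. Linesearch methods replace \eqref{L} by other continuity assumptions,
typically joint weak continuity of $f$, which is stronger than \eqref{W}. See \cite{VSN}, and also \cite{DHF},
where some solution of a single EP is found without pseudomonotonicity. Projected subgradient methods
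\cite{SS} use a paramonotonicity-type assumption. For variational inequalities, see \cite{V} for
pseudomonotone operators that are Lipschitz and sequentially weakly continuous, and \cite{DM} for a recent
strongly convergent method in the maximal monotone case. Closest to our construction are Konnov's combined
relaxation methods \cite{K1,K2}. There an auxiliary procedure finds a hyperplane separating the iterate from
the solution set, which allows nonsmooth and multivalued problems under upper semicontinuity and boundedness
assumptions.

In this paper we show that the need for \eqref{L} and \eqref{W} depends on the geometry of $C$.
\begin{itemize}
\item If $C$ has nonempty relative interior, Problem \ref{P} is solved by explicit methods under upper sign
continuity, which is weaker than the segment condition used for resolvents (Theorems \ref{T1} and \ref{T2}).
No other continuity in the first variable, and no bound on subgradients, is required. This covers every $C$ in
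finite dimension. It also covers every $C$ in infinite dimension when the hypotheses on the $f_i$ hold on all
of $H$.
\item On an arbitrary $C$, the same methods converge under \eqref{L} and \eqref{W}, so all problems treated in
\cite{H} are included. Here \eqref{L} may be replaced by boundedness of subgradients on bounded sets, and
\eqref{W} by monotonicity. In all cases the families may be infinite and $F$ need not be Lipschitz continuous.
\item If $C$ has empty intrinsic core, \eqref{L} cannot simply be deleted, whatever explicit method is used and
even for one monotone bifunction satisfying \eqref{W} (Theorem \ref{T3}). For sets with closed affine hull,
nonempty relative interior is therefore necessary and sufficient (Corollary \ref{C2}).
\end{itemize}
To our knowledge, the first and third statements are new even for one bifunction and $F(x)=x-b$. As in
\cite{H}, we never project onto an intersection of $C$ with auxiliary half-spaces.

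Our main tool is Lemma \ref{key}. It shows that, along a sequence converging weakly to a non-solution, the
\emph{normalized} subgradients point uniformly away from one point of $C$. Its proof adapts the Baire category
argument for local boundedness of monotone operators \cite{R,BF}. Related continuity results for
pseudomonotone operators, up to positive rescaling, are due to Hadjisavvas \cite{Ha}.

Sec.~\ref{pre} contains definitions and auxiliary facts. The algorithms, their convergence and the
impossibility theorem are in Sec.~\ref{main}. Sec.~\ref{example} gives a problem on which our methods converge
and those of \cite{H} do not.

\section{Preliminaries}\label{pre}
For a convex set $D\subset H$, let $V_D$ be the closed linear span of $D-D$. The \emph{relative interior}
$\ri D$ is the interior of $D$ in its closed affine hull. The \emph{intrinsic core} $\icr D$ is the set of
$y\in D$ such that for each $z\in D$ there is $t>0$ with $y+t(y-z)\in D$.

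\begin{definition}
A mapping $S:C\to C$ is
\begin{itemize}
\item[(i)] \emph{$\beta$-demicontractive}, where $0\le\beta<1$, if $Fix(S)\neq\emptyset$ and
$\|Sx-u\|^2\le\|x-u\|^2+\beta\|x-Sx\|^2$ for all $x\in C$ and $u\in Fix(S)$;
\item[(ii)] \emph{demiclosed at zero} if $x_n\wto x$ and $\|Sx_n-x_n\|\to0$ imply $Sx=x$.
\end{itemize}
\end{definition}

\begin{lemma}[cf. \cite{M}]\label{demi}
Let $S$ be $\beta$-demicontractive. Then $Fix(S)$ is closed and convex. For $x\in C$ and $u\in Fix(S)$, the
point $x'=x+\frac{1-\beta}{2}(Sx-x)$ satisfies $\|x'-u\|^2\le\|x-u\|^2-\|x'-x\|^2$.
\end{lemma}
\begin{proof}
The defining inequality is equivalent to $\ip{x-Sx}{x-u}\ge\frac{1-\beta}{2}\|x-Sx\|^2$, that is, to
$\ip{x-x'}{x-u}\ge\|x-x'\|^2$. Expanding $\|x'-u\|^2$ gives the estimate. A point $u\in C$ satisfies these
affine inequalities for all $x\in C$ exactly when it is fixed, as the choice $x=u$ shows. Hence $Fix(S)$ is
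closed and convex.
\end{proof}

\begin{definition}
Let $D$ be convex. A bifunction $f:D\times D\to\R$ is
\begin{itemize}
\item[(i)] \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in D$;
\item[(ii)] \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$ or, equivalently, if $f(y,x)>0$ implies
$f(x,y)<0$;
\item[(iii)] \emph{upper sign continuous} \cite{BP,Ha} if $f(x,y)\ge0$ whenever $f(x+t(y-x),y)\ge0$ for all
$t\in(0,1)$.
\end{itemize}
\end{definition}
Property (iii) follows from \eqref{W}, and even from upper semicontinuity of $f(\cdot,y)$ on segments.
Properties (ii) and (iii) survive multiplication of $f(x,y)$ by an arbitrary positive function of $x$. We shall
use the following assumptions on a convex set $D\supset C$.
\begin{itemize}
\item[A1.] $f$ is pseudomonotone on $D$, and $f(x,x)=0$ for $x\in D$.
\item[A2.] For each $x\in D$, the function $f(x,\cdot):D\to\R$ is convex and has a subgradient at every point
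of $D$.
\item[A3.] $f$ is upper sign continuous on $D$.
\end{itemize}
By A2, $f(x,\cdot)$ is a supremum of continuous affine functions on $D$, so it is weakly lower semicontinuous
there. The next statement is a form of Minty's lemma.

\begin{lemma}\label{minty}
Let $f$ satisfy A1--A3 on $D\supset C$.
\begin{itemize}
\item[\rm(i)] If $p,w\in D$ and $f(p,w)<0$, there are arbitrarily small $t\in(0,1)$ with $f(p+t(w-p),p)>0$.
\item[\rm(ii)] $EP(f,C)=\{u\in C:f(y,u)\le0,\ \forall y\in C\}$, and this set is closed and convex.
\end{itemize}
\end{lemma}
\begin{proof}
Put $w_s=p+s(w-p)$. For $s\in(0,1)$, convexity gives $f(p,w_s)\le sf(p,w)<0$. By A3 there is $t\in(0,s)$ with
$f(w_t,w_s)<0$. Since
$$0=f(w_t,w_t)\le(1-t/s)f(w_t,p)+(t/s)f(w_t,w_s),$$
we get $f(w_t,p)>0$, which proves (i). In (ii), one inclusion follows from A1 and the other from (i).
Closedness and convexity follow from A2.
\end{proof}

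We also need a theorem of Rockafellar and an elementary fact about sequences.

\begin{lemma}[\cite{R,BF}]\label{rock}
If $U\subset H$ is open and $F:U\to H$ is monotone, then each point of $U$ has a neighborhood on which $F$ is
bounded.
\end{lemma}

\begin{lemma}\label{seq}
Let $d_n\ge0$, $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $d_{n+1}\le d_n+\alpha_n$. Suppose that
for each $\epsilon>0$ there are $c>0$ and $n_0$ such that $d_{n+1}^2\le d_n^2-c\alpha_n$ whenever $n\ge n_0$ and
$d_n\ge\epsilon$. Then $d_n\to0$.
\end{lemma}
\begin{proof}
Fix $\epsilon$, and enlarge $n_0$ so that $\alpha_n\le\epsilon$ for $n\ge n_0$. As $\sum\alpha_n=\infty$, there
is $m\ge n_0$ with $d_m<\epsilon$. For $n\ge m$, either $d_n<\epsilon$ and $d_{n+1}<2\epsilon$, or
$d_{n+1}\le d_n$. By induction, $d_n<2\epsilon$ for all $n\ge m$.
\end{proof}

\section{Main results}\label{main}
Let $f_i$ be defined on $D_i\times D_i$, where $D_i\supset C$ is convex. The choice $D_i=C$ is allowed. For
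$x\in C$ select $g_i(x)\in V_{D_i}$ such that
\begin{equation}\label{sub}
f_i(x,y)\ge\ip{g_i(x)}{y-x},\quad\forall y\in D_i.
\end{equation}
Under A1 and A2, the projection onto $V_{D_i}$ of any subgradient of $f_i(x,\cdot)$ at $x$ has this property.
Put
$$\nu_i(x)=\frac{g_i(x)}{\|g_i(x)\|},\qquad G(x)=\frac{F(x)}{\max\{1,\|F(x)\|\}},$$
with $\nu_i(x)=0$ if $g_i(x)=0$. Let $I_n\neq\emptyset$ and $J_n$ be nondecreasing sequences of finite sets
with unions $I$ and $J$. For finite families one can take $I_n=I$ and $J_n=J$.

\begin{algorithm}\label{Alg1}
\textbf{Initialization.} Take $x_0\in C$ and parameters $\alpha_n,\lambda_n,T_n$ as in Condition 4 below.

\noindent\textbf{Step 1.} For $i\in I_n$, compute $y_n^i,z_n^i$ from \eqref{EG} with $\rho=\lambda_n$. Keep
$z_n^i$ if
\begin{equation}\label{test}
\lambda_n\big[f_i(x_n,z_n^i)-f_i(x_n,y_n^i)-f_i(y_n^i,z_n^i)\big]
\le\tfrac14\big(\|x_n-y_n^i\|^2+\|y_n^i-z_n^i\|^2\big).
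\end{equation}
Otherwise reset $z_n^i=x_n$.

\noindent\textbf{Step 2.} For $i\in I_n$, put $v_0=x_n$ and compute, for $k=0,\dots,T_n-1$,
$$s_k=\ip{\nu_i(v_k)}{x_n-v_k},\qquad v_{k+1}=P_C\big(v_k-\lambda_n\nu_i(v_k)\big).$$
At the first $k$ with $s_k\ge\lambda_n/2$, leave this loop and set $\hat z_n^i=x_n-s_k\nu_i(v_k)$. If there is
no such $k$, set $\hat z_n^i=x_n$.

\noindent\textbf{Step 3.} For $j\in J_n$, compute $u_n^j=x_n+\frac{1-\beta_j}{2}(S_jx_n-x_n)$.

\noindent\textbf{Step 4.} Among all the points $z_n^i,\hat z_n^i,u_n^j$, let $\bar z_n$ be one furthest from
$x_n$. Put
$$x_{n+1}=P_C\big(\bar z_n-\alpha_nG(x_n)\big),$$
increase $n$ by one and return to Step 1.
\end{algorithm}

\begin{remark}
Steps 1--3 are independent of each other and can run in parallel over all indices. The furthest point rule is
taken from \cite{H}, and normalized steps for $F$ appear in \cite{Fu,CGRZ}. Step 2 follows the combined
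relaxation principle \cite{K1,K2}. It repeats the extrapolation until it finds a half-space that contains
$EP(f_i,C)$ and lies at distance at least $\lambda_n/2$ from $x_n$, and it gives up after $T_n$ attempts.
\end{remark}

Our hypotheses are the following.

\medskip\noindent\textbf{Condition 1.} Each $f_i$ satisfies A1--A3 on $D_i$, together with \emph{one} of the
following alternatives, which may depend on $i$.
\begin{itemize}
\item[R1.] $C\cap\ri D_i\ne\emptyset$.
\item[R2.] On $C$, $f_i$ is monotone or satisfies \eqref{W}, and $g_i$ is bounded on bounded sets.
\item[R3.] On $C$, $f_i$ is monotone or satisfies \eqref{W}, and $f_i$ satisfies \eqref{L} with some constants.
\end{itemize}

\noindent\textbf{Condition 2.} Each $S_j$ is $\beta_j$-demicontractive and demiclosed at zero.

\medskip\noindent\textbf{Condition 3.} For some $U\supset C$ and $\eta>0$, the operator $F:U\to H$ satisfies
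$\ip{F(x)-F(y)}{x-y}\ge\eta\|x-y\|^2$ on $U$. Either $F$ is bounded on bounded subsets of $C$, or $U$ is open.
Problem \ref{P} has a solution $x^*$.

\medskip\noindent\textbf{Condition 4.} The numbers $\alpha_n,\lambda_n>0$ and the integers $T_n\ge1$ satisfy
$$\text{(i) }\sum\alpha_n=\infty,\ \sum\alpha_n^2<\infty;\qquad\text{(ii) }\alpha_n/\lambda_n^2\to0;\qquad
\text{(iii) }T_n\to\infty,\ \lambda_n^2T_n\to0.$$

For instance, take $\alpha_n=(n+1)^{-1}$, $\lambda_n=(n+1)^{-1/3}$ and $T_n=\lceil\log(n+2)\rceil$. The growth
of $T_n$ can be arbitrarily slow, and none of these parameters depends on the data.

By Lemmas \ref{demi} and \ref{minty}, $\Omega$ is closed and convex. Strong monotonicity makes $x^*$ unique,
and $x^*$ exists whenever $\Omega\ne\emptyset$ and $F$ is continuous on $C$ \cite[Ch.~III]{KS}. Hence the
hypotheses of \cite{H} on the data imply Conditions 1--3, with $D_i=U=C$ and R3.

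From now until Theorem \ref{T1} we assume Conditions 1--4. In the next four lemmas $i$ is fixed and omitted
from the notation.

\begin{lemma}\label{key}
Assume R1. Let $\{v_m\}\subset C$ converge weakly to a point $p\notin EP(f,C)$. Then there are $q\in C$ and
$r>0$ such that
\begin{equation}\label{margin}
\ip{\nu(v_m)}{v_m-q}\ge r\quad\text{for all sufficiently large }m.
\end{equation}
\end{lemma}
\begin{proof}
Since $p\in C$, there is $w\in C$ with $f(p,w)<0$. Moving $w$ slightly towards a point of $C\cap\ri D$ and using
the convexity of $f(p,\cdot)$, we may assume that $w\in C\cap\ri D$. Define
$$K_l=\{u\in H:\ip{g(v_m)}{u-v_m}\le0,\ \forall m\ge l\},\qquad K=\bigcup_lK_l.$$
The sets $K_l$ are closed, convex and increasing, so $K$ is convex. Suppose that $u\in D$ and $f(u,p)>0$. Weak
lower semicontinuity gives $f(u,v_m)>0$ for large $m$. By \eqref{sub} and pseudomonotonicity,
\begin{equation}\label{inK}
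\ip{g(v_m)}{u-v_m}\le f(v_m,u)<0\quad\text{for large }m,
\end{equation}
and so $u\in K$. By Lemma \ref{minty}(i), this applies to $u=p+\tau(w-p)$ for some $\tau\in(0,1)$. In
particular, \eqref{inK} shows that $g(v_m)\ne0$ for large $m$. Put
$$q=p+\tfrac\tau2(w-p)\in C.$$

Let $h\in V_D$. Since $w\in\ri D$ and $f(p,\cdot)$ is convex, there is $\epsilon>0$ with $w+\epsilon h\in D$ and
$f(p,w+\epsilon h)<0$. Lemma \ref{minty}(i) and \eqref{inK} give $t\in(0,\tau/2)$ with
$p+t(w+\epsilon h-p)\in K$. Taking $\mu=\frac{\tau}{2(\tau-t)}\in(0,1)$, we obtain
$$q+\mu t\epsilon h=\mu\big[p+t(w+\epsilon h-p)\big]+(1-\mu)\big[p+\tau(w-p)\big]\in K.$$
The same holds for $-h$. By convexity, there are therefore positive integers $k,l$ with $q\pm h/k\in K_l$. This
means that
$$V_D=\bigcup_{k,l}kB_l,\qquad\text{where }B_l=\{h\in V_D:q+h\in K_l,\ q-h\in K_l\}.$$
The space $V_D$ is complete and each $B_l$ is closed. By Baire's theorem, some $B_l$ has an interior point in
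$V_D$. Being convex and symmetric, this $B_l$ contains $\{h\in V_D:\|h\|\le r\}$ for some $r>0$. For large
$m\ge l$, $\nu(v_m)$ is a unit vector of $V_D$. Hence $q+r\nu(v_m)\in K_l$, which gives
$\ip{\nu(v_m)}{q+r\nu(v_m)-v_m}\le0$. This is \eqref{margin}.
\end{proof}

\begin{lemma}\label{key2}
Assume R2 or R3. Let $\{v_m\}\subset C$ converge weakly to $p\notin EP(f,C)$. Then
$\limsup_mf(v_m,q)<0$ for some $q\in C$. Under R2, \eqref{margin} also holds for some $r>0$.
\end{lemma}
\begin{proof}
Under \eqref{W}, take any $q\in C$ with $f(p,q)<0$. If $f$ is monotone, Lemma \ref{minty}(ii) gives $q\in C$
with $f(q,p)>0$, and then $\limsup_m f(v_m,q)\le-\liminf_m f(q,v_m)\le-f(q,p)<0$. The last assertion follows
from $\ip{g(v_m)}{v_m-q}\ge-f(v_m,q)$ and $\sup_m\|g(v_m)\|<\infty$.
\end{proof}

The next lemma is the usual extragradient estimate \cite{QMH,H}, with \eqref{test} in place of \eqref{L}.

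\begin{lemma}\label{eg}
Write $x,y,z,\lambda$ for $x_n,y_n,z_n,\lambda_n$.
\begin{itemize}
\item[\rm(i)] $\|z-u\|^2\le\|x-u\|^2-\frac14\|z-x\|^2$ for all $u\in EP(f,C)$.
\item[\rm(ii)] If the test \eqref{test} is passed, then $\|y-x\|\le3\|z-x\|$, and
$\lambda f(y,q)\ge-\|z-x\|\,\|x-q\|$ for all $q\in C$.
\end{itemize}
\end{lemma}
\begin{proof}
If the test fails, then $z=x$ and (i) is trivial. Suppose it is passed, and let $q\in C$. The optimality
conditions for \eqref{EG} give
$$\lambda[f(x,z)-f(x,y)]\ge\ip{x-y}{z-y},\qquad\lambda[f(y,q)-f(y,z)]\ge\ip{x-z}{q-z}.$$
Adding these inequalities, using \eqref{test} and expanding the inner products, we find
\begin{equation}\label{egi}
2\lambda f(y,q)\ge\|z-q\|^2-\|x-q\|^2+\tfrac12\big(\|x-y\|^2+\|y-z\|^2\big).
\end{equation}
For $q=u\in EP(f,C)$ the left side is nonpositive. Since $\|x-y\|^2+\|y-z\|^2\ge\frac12\|x-z\|^2$, (i) follows.
For $q=y$, \eqref{egi} reads $3\|y-z\|^2\le\|x-y\|^2$. Thus $\|x-y\|\le\|x-z\|+\|x-y\|/\sqrt3$, which gives the
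first part of (ii). The second part follows from \eqref{egi} and
$\|z-q\|^2-\|x-q\|^2\ge2\ip{z-x}{x-q}$.
\end{proof}

The analysis of Step 2 compares linear growth with square-root growth, as in the convergence proof for the
perceptron \cite{N}.

\begin{lemma}\label{probe}
Write $x,\hat z,\lambda,T$ for $x_n,\hat z_n,\lambda_n,T_n$.
\begin{itemize}
\item[\rm(i)] $\|\hat z-u\|^2\le\|x-u\|^2-\|\hat z-x\|^2$ for all $u\in EP(f,C)$.
\item[\rm(ii)] If $\|\hat z-x\|<\lambda/2$, then Step 2 generates all of $v_0,\dots,v_T$. These points satisfy
$\|v_k-x\|\le\lambda\sqrt{2T}$ and
\begin{equation}\label{cert}
\min_{0\le k<T}\ip{\nu(v_k)}{v_k-q}\le\|x-q\|\sqrt{2/T}+\lambda/2,\quad\forall q\in C.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) There is nothing to prove if $\hat z=x$. Otherwise the loop is left at some $k$, $\nu(v_k)$ is a unit
vector, and $\|\hat z-x\|=s_k\ge\lambda/2$. By \eqref{sub} and Lemma \ref{minty}(ii),
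$\ip{\nu(v_k)}{v_k-u}\ge0$. Hence $\ip{\nu(v_k)}{x-u}\ge s_k$ and
$$\|\hat z-u\|^2=\|x-u\|^2-2s_k\ip{\nu(v_k)}{x-u}+s_k^2\le\|x-u\|^2-s_k^2.$$
(ii) In this case $s_k<\lambda/2$ for all $k<T$. Since $P_C$ is nonexpansive, every $q\in C$ satisfies
\begin{equation}\label{one}
\|v_{k+1}-q\|^2\le\|v_k-q\|^2-2\lambda\ip{\nu(v_k)}{v_k-q}+\lambda^2.
\end{equation}
With $q=x$ this gives $\|v_{k+1}-x\|^2\le\|v_k-x\|^2+2\lambda^2$, so $\|v_k-x\|\le\lambda\sqrt{2k}$. For general
$q$, summing \eqref{one} yields
$$2\lambda\sum_{k<T}\ip{\nu(v_k)}{v_k-q}\le\|x-q\|^2-\|v_T-q\|^2+T\lambda^2
\le2\|x-q\|\,\|v_T-x\|+T\lambda^2.$$
Insert $\|v_T-x\|\le\lambda\sqrt{2T}$ and divide by $2\lambda T$.
\end{proof}

\begin{lemma}\label{cluster}
Let $N$ be an infinite set of indices. Suppose that, along $N$, $x_n\wto p$ and
$$\|z_n^i-x_n\|=o(\lambda_n),\qquad\|\hat z_n^i-x_n\|=o(\lambda_n),\qquad\|u_n^j-x_n\|\to0$$
for each fixed $i\in I$ and $j\in J$. Then $p\in\Omega$.
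\end{lemma}
\begin{proof}
All limits are taken along $N$. We have $\|S_jx_n-x_n\|=\frac2{1-\beta_j}\|u_n^j-x_n\|\to0$, so $p\in Fix(S_j)$
for every $j$. Now fix $i$ and suppose that $p\notin EP(f_i,C)$. Note that $\lambda_n\to0$ by Condition 4(iii).

Assume first that $f_i$ satisfies R1 or R2. Lemma \ref{probe}(ii) applies for all large $n\in N$. List the
points $v_0,\dots,v_{T_n-1}$ of these iterations, one iteration after another, as a single sequence. This
sequence converges weakly to $p$, because $\lambda_n\sqrt{2T_n}\to0$. Lemma \ref{key} or Lemma \ref{key2}
provides $q\in C$ and $r>0$ such that the inequality in \eqref{margin} holds for all but finitely many of its
terms. By \eqref{cert},
$$0<r\le\|x_n-q\|\sqrt{2/T_n}+\lambda_n/2$$
for all large $n\in N$. The right side tends to zero, a contradiction.

Assume next that $f_i$ satisfies R3. The test \eqref{test} is passed as soon as
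$\lambda_n\max\{c_1,c_2\}\le1/4$. Lemma \ref{eg}(ii) then gives $y_n^i\wto p$ and $\liminf f_i(y_n^i,q)\ge0$ for
every $q\in C$. This contradicts Lemma \ref{key2}.
\end{proof}

Put $d_n=\|x_n-x^*\|$ and $\delta_n=\|\bar z_n-x_n\|$. Lemmas \ref{demi}, \ref{eg}(i) and \ref{probe}(i) show
that
\begin{equation}\label{fejer}
\|\bar z_n-x_n\|\le\delta_n,\qquad\|\bar z_n-x^*\|^2\le d_n^2-\tfrac14\delta_n^2.
\end{equation}

\begin{lemma}\label{basic}
The sequence $\{x_n\}$ is bounded, $d_{n+1}\le d_n+\alpha_n$, and
\begin{equation}\label{rec}
d_{n+1}^2\le d_n^2-\tfrac18\delta_n^2-2\alpha_n\ip{G(x_n)}{x_n-x^*}+9\alpha_n^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $d_{n+1}\le\|\bar z_n-x^*-\alpha_nG(x_n)\|$ and $\|G(x_n)\|\le1$. By \eqref{fejer},
$d_{n+1}\le d_n+\alpha_n$ and
$$d_{n+1}^2\le d_n^2-\tfrac14\delta_n^2-2\alpha_n\ip{G(x_n)}{x_n-x^*}+2\alpha_n\delta_n+\alpha_n^2.$$
Since $2\alpha_n\delta_n\le\frac18\delta_n^2+8\alpha_n^2$, we obtain \eqref{rec}. Strong monotonicity gives
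\begin{equation}\label{sm}
\ip{F(x_n)}{x_n-x^*}\ge\eta d_n^2+\ip{F(x^*)}{x_n-x^*}.
\end{equation}
Let $R=\|F(x^*)\|/\eta$. If $d_n\ge R$, the right side of \eqref{sm} is nonnegative, so
$d_{n+1}^2\le d_n^2+9\alpha_n^2$. If $d_n<R$, then $d_{n+1}\le R+\sup_k\alpha_k$. By induction,
$$d_n^2\le\max\Big\{d_0^2,\ \big(R+\sup_k\alpha_k\big)^2\Big\}+9\sum_{k<n}\alpha_k^2,$$
which is bounded by Condition 4(i).
\end{proof}

\begin{theorem}\label{T1}
Under Conditions 1--4, the sequence $\{x_n\}$ of Algorithm \ref{Alg1} converges in norm to the solution $x^*$
of Problem \ref{P}.
\end{theorem}
\begin{proof}
We apply Lemma \ref{seq}. Suppose that its last hypothesis fails for some $\epsilon>0$. Then there is an
infinite set $N$ along which $d_n\ge\epsilon$ and $\limsup(d_n^2-d_{n+1}^2)/\alpha_n\le0$. By \eqref{rec},
\begin{equation}\label{bad}
\limsup_{n\in N}\Big(\frac{\delta_n^2}{8\alpha_n}+2\ip{G(x_n)}{x_n-x^*}\Big)\le0.
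\end{equation}
The inner products are bounded, so $\delta_n^2=O(\alpha_n)$ along $N$. Condition 4(ii) then gives
$\delta_n=o(\lambda_n)$ along $N$. After shrinking $N$, we may assume that $x_n\wto p$, and that $\|F(x_n)\|$
either is bounded or tends to infinity along $N$. By the choice of $\bar z_n$, each of the points
$z_n^i,\hat z_n^i,u_n^j$ lies within $\delta_n$ of $x_n$. Hence $p\in\Omega$ by Lemma \ref{cluster}.

\noindent\textbf{Case 1.} $\|F(x_n)\|\le M$ along $N$, where $M\ge1$. By \eqref{sm} and \eqref{VIP},
$$\liminf_{n\in N}\ip{F(x_n)}{x_n-x^*}\ge\eta\epsilon^2+\ip{F(x^*)}{p-x^*}\ge\eta\epsilon^2.$$
Thus $\liminf_{n\in N}\ip{G(x_n)}{x_n-x^*}\ge\eta\epsilon^2/M>0$, contrary to \eqref{bad}.

\noindent\textbf{Case 2.} $\|F(x_n)\|\to\infty$ along $N$. Then $U$ is open by Condition 3. Lemma \ref{rock}
gives $r,M>0$ such that $x^*+h\in U$ and $\|F(x^*+h)\|\le M$ whenever $\|h\|\le r$. With $h=rG(x_n)$,
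monotonicity yields
$$\ip{F(x_n)}{x_n-x^*-h}\ge\ip{F(x^*+h)}{x_n-x^*-h}\ge-M(d_n+r).$$
For large $n\in N$ we have $G(x_n)=F(x_n)/\|F(x_n)\|$, and so
$$\ip{G(x_n)}{x_n-x^*}\ge r-\frac{M(d_n+r)}{\|F(x_n)\|}\to r>0.$$
This again contradicts \eqref{bad}.

Lemma \ref{seq} therefore applies, and $d_n\to0$.
\end{proof}

\begin{remark}\label{skip}
Lemma \ref{eg}(ii) was used only under R3. For an index $i$ satisfying R1 or R2, Step 1 may thus be replaced by
$z_n^i=x_n$. Only subgradients and projections onto $C$ are then needed for $f_i$.
\end{remark}

\begin{corollary}\label{C1}
Let $A:H\to H$ be such that $f(x,y)=\ip{Ax}{y-x}$ is pseudomonotone on $H$ and
$t\mapsto\ip{A(x+th)}{h}$ is continuous for all $x,h\in H$. Let $C$ be any closed convex set with
$EP(f,C)\ne\emptyset$, and let $b\in H$. Then Algorithm \ref{Alg1} for this single bifunction, with $g=A$,
$J=\emptyset$ and $F(x)=x-b$, converges in norm to the solution nearest to $b$ of the VIP for $A$ on $C$.
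\end{corollary}
\begin{proof}
A1--A3 and R1 hold with $D=H$.
\end{proof}

The search for a furthest point can be replaced by averaging.

\begin{algorithm}\label{Alg2}
Fix $\omega_i,\gamma_j>0$ with $2\sum_{i\in I}\omega_i+\sum_{j\in J}\gamma_j\le1$. Proceed as in Algorithm
\ref{Alg1}, but in Step 4 use
$$\bar z_n=x_n+\sum_{i\in I_n}\omega_i\big[(z_n^i-x_n)+(\hat z_n^i-x_n)\big]
+\sum_{j\in J_n}\gamma_j(u_n^j-x_n).$$
\end{algorithm}

\begin{theorem}\label{T2}
Under Conditions 1--4, the sequence of Algorithm \ref{Alg2} also converges in norm to $x^*$.
\end{theorem}
\begin{proof}
Redefine $\delta_n\ge0$ by
$$\delta_n^2=\sum_{i\in I_n}\omega_i\big(\|z_n^i-x_n\|^2+\|\hat z_n^i-x_n\|^2\big)
+\sum_{j\in J_n}\gamma_j\|u_n^j-x_n\|^2.$$
The point $\bar z_n$ is a convex combination of $x_n$ and the points $z_n^i,\hat z_n^i,u_n^j$. Convexity of
$\|\cdot\|^2$ and Lemmas \ref{demi}, \ref{eg}(i) and \ref{probe}(i) give \eqref{fejer}, so Lemma \ref{basic}
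holds. The only other use of the definition of $\bar z_n$ in the proof of Theorem \ref{T1} was to deduce the
hypotheses of Lemma \ref{cluster} from $\delta_n=o(\lambda_n)$. They now follow from
$$\max\{\|z_n^i-x_n\|,\|\hat z_n^i-x_n\|\}\le\delta_n/\sqrt{\omega_i},\qquad
\|u_n^j-x_n\|\le\delta_n/\sqrt{\gamma_j}.$$
The rest of that proof is unchanged.
\end{proof}

We now show that the requirement of R1, R2 or R3 cannot be removed by a better algorithm. Consider one
bifunction on $C$, no mappings $S_j$, and $F(x)=x-b$.

\begin{definition}\label{explicit}
An \emph{explicit method} knows $C$ and $b$. In round $k=1,2,\dots$ it produces an approximation $X_k\in H$ and
a query $Y_k\in C$, and then receives the whole function $f(Y_k,\cdot)$. The pair $(X_k,Y_k)$ is an arbitrary
function of the earlier answers and of a random seed. For each fixed $f$, both $X_k$ and $Y_k$ are assumed to
be Borel random vectors.
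\end{definition}

This covers every scheme that uses finitely many functions $f(y,\cdot)$ per iteration, with unlimited memory
and computation. Extragradient, linesearch and hybrid methods are of this kind. So are Algorithms \ref{Alg1}
and \ref{Alg2} with $D=C$ and subgradients of least norm. Let $\mathcal M(C)$ be the class of monotone
bifunctions on $C$ that satisfy A1, A2 and \eqref{W} and have $EP(f,C)\ne\emptyset$. They meet all the
hypotheses on the bifunctions in \cite{H}, except possibly \eqref{L}.

\begin{theorem}\label{T3}
Let $\icr C=\emptyset$ and $b\in C$. For every explicit method there is $f\in\mathcal M(C)$ such that, with
probability at least $1/4$, the approximations do not converge weakly to $x^*=P_{EP(f,C)}(b)$.
\end{theorem}
\begin{proof}
We build $f$ in response to the method, in the manner of the resisting oracles of \cite{NY}. The set $C$ is not
a singleton, so after a translation and a dilation we may assume that $0\in C$ and $\|b\|=1$. Put
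$\psi(x)=\max\{\ip bx-\frac14,0\}$.

Given numbers $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$ with limit $\epsilon_\infty$, and continuous affine
functions $h_k$ that are nonnegative on $C$, define on $C$
$$\ell_k=\epsilon_k\psi+2^{-k}-h_k\quad(1\le k<\infty),\qquad\ell_\infty=\epsilon_\infty\psi,\qquad
\varphi=\sup_{1\le k\le\infty}\ell_k,$$
$$\mathcal A(y)=\{k\le\infty:\ell_k(y)=\varphi(y)\},\qquad f(y,z)=\max_{k\in\mathcal A(y)}\ell_k(z)-\varphi(y).$$
Define $\varphi^{(m)}$ and $f^{(m)}$ in the same way from the finite family $\ell_1,\dots,\ell_m$ and the zero
function, which takes the place of $\ell_\infty$. In particular, $f^{(0)}=0$.

\medskip\noindent\textbf{Claim 1.} If $\varphi$ has a zero in $C$, then $f\in\mathcal M(C)$ and
$EP(f,C)=\{x\in C:\varphi(x)=0\}$. The same is true of $\varphi^{(m)}$ and $f^{(m)}$.

\noindent\textit{Proof of Claim 1.} Regard $\{1,2,\dots,\infty\}$ as a compact metrizable space. If $k_n\to k$
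and $y_n\wto y$ in $C$, then
\begin{equation}\label{usc}
\limsup_n\ell_{k_n}(y_n)\le\ell_k(y).
\end{equation}
For finite $k$ this holds because $\ell_k$ is weakly continuous. For $k=\infty$ it follows from
$\ell_{k_n}\le\epsilon_{k_n}\psi+2^{-k_n}$. Hence $k\mapsto\ell_k(y)$ is upper semicontinuous, $\mathcal A(y)$
is nonempty and compact, and the maximum defining $f$ is attained.

Clearly $f(y,y)=0$ and $f(y,z)\le\varphi(z)-\varphi(y)$, so $f$ is monotone. The function $f(y,\cdot)$ is
convex. Each $\ell_k$ is the restriction of a continuous convex function on $H$, and a subgradient at $z$ of an
$\ell_k$ attaining the maximum is a subgradient of $f(y,\cdot)$ at $z$. This proves A1 and A2.

To check \eqref{W}, let $y_n\wto y$ and write $f(y_n,z)=\ell_{k_n}(z)-\varphi(y_n)$ with
$k_n\in\mathcal A(y_n)$. Pass to a subsequence that realizes $\limsup f(y_n,z)$ and along which $k_n\to k$.
Since $\varphi$ is weakly lower semicontinuous, \eqref{usc} gives
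$$\varphi(y)\le\liminf_n\varphi(y_n)=\liminf_n\ell_{k_n}(y_n)\le\ell_k(y).$$
Thus $k\in\mathcal A(y)$ and $\limsup f(y_n,z)\le\ell_k(z)-\varphi(y)\le f(y,z)$.

Finally, $\varphi\ge\ell_\infty\ge0$. A solution $y$ minimizes $\varphi$, because
$0\le f(y,z)\le\varphi(z)-\varphi(y)$, so $\varphi(y)=0$. Conversely, if $\varphi(y)=0$, then
$\infty\in\mathcal A(y)$ and $f(y,z)\ge\ell_\infty(z)\ge0$. The argument for $f^{(m)}$ is the same, with a
finite index set.

\medskip\noindent\textbf{Claim 2.} Let $Y$ be a random vector in $C$ and let $k\ge1$. There are $z\in C$, $c>0$
and a continuous affine function $h$, nonnegative on $C$, such that
$$c(1+\|z\|)=2^{-k-2},\qquad c\,h(z)=2,\qquad\Prob\big(h(Y)\ge2^{-k-1}\big)\le2^{-k-2}.$$

\noindent\textit{Proof of Claim 2.} Choose $R$ with $\Prob(\|Y\|>R)\le2^{-k-3}$. Let $Y'=Y$ if $\|Y\|\le R$, and
$Y'=0$ otherwise. The mean $\bar y$ of $Y'$, defined by $\ip{\bar y}{a}=\mathbb E\ip{Y'}a$ for $a\in H$, lies in
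$C$ by the separation theorem. Since $\bar y\notin\icr C$, there is $z\in C$ with
$\bar y+t(\bar y-z)\notin C$ for all $t>0$.

Put $c=2^{-k-2}/(1+\|z\|)$ and $t=2^{-2k-5}c$. Strict separation gives a continuous affine $h$, nonnegative on
$C$, with $(1+t)h(\bar y)-th(z)<0$. Then $h(z)>0$, and we scale $h$ so that $c\,h(z)=2$. It follows that
$\mathbb Eh(Y')=h(\bar y)\le th(z)=2^{-2k-4}$. Markov's inequality gives
$\Prob(h(Y')\ge2^{-k-1})\le2^{-k-3}$, and the claim follows.

\medskip
We choose the data recursively, starting from $\epsilon_0=1$. Given $f^{(k-1)}\in\mathcal M(C)$, let
$(X_k,Y_k)$ be the pair produced in round $k$ when the method is run on $f^{(k-1)}$. The same seed is used for
all runs. Take $z_k,c_k,h_k$ from Claim 2 applied to $Y_k$, and put
$$\epsilon_k=\begin{cases}\epsilon_{k-1}/2&\text{if }\Prob(\ip b{X_k}\le\frac12)\ge\frac12,\\
\epsilon_{k-1}&\text{otherwise.}\end{cases}$$
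Since $h_l\ge0$ on $C$, we have $h_l\ge2$ at every convex combination of points of $C$ that gives $z_l$ the
weight $c_l$. The point $\sum_{l\le k}c_lz_l$ is such a combination for each $l\le k$, with the remaining weight
on $0$. Its norm is at most $1/4$, so it is a zero of $\varphi^{(k)}$. Hence $f^{(k)}\in\mathcal M(C)$, and the
recursion continues. Let $f$ be the bifunction defined by all these data.

\medskip\noindent\textbf{Claim 3.} We have $f\in\mathcal M(C)$. If $\epsilon_\infty>0$, then
$\ip b{x^*}\le\frac14$. If $\epsilon_\infty=0$, then $\ip b{x^*}\ge\frac34$.

\noindent\textit{Proof of Claim 3.} The points $a'=\sum_kc_kz_k$ and $b'=a'+(1-\sum_kc_k)b$ lie in $C$, and
$\|a'\|\le\frac14$, $\|b'-b\|\le\frac14$. Thus $\psi(a')=0$ and $\psi(b')\le1$. For every finite $k$, continuity
gives $h_k\ge2$ at both points, and hence $\ell_k<0$ there. Therefore $\varphi(a')=0$, and Claim 1 applies. If
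$\epsilon_\infty>0$, then $\varphi(x^*)=0$ forces $\psi(x^*)=0$. If $\epsilon_\infty=0$, then $\varphi(b')=0$, so
$\|x^*-b\|\le\|b'-b\|\le\frac14$.

\medskip\noindent\textbf{Claim 4.} With probability at least $3/4$, the method run on $f$ produces the pairs
$(X_k,Y_k)$ for all $k$.

\noindent\textit{Proof of Claim 4.} The event $\mathcal E=\{h_k(Y_k)<2^{-k-1},\ \forall k\ge1\}$ has probability
at least $3/4$. On $\mathcal E$,
$$\ell_k(Y_k)>\epsilon_k\psi(Y_k)+2^{-k-1}\ge\max\{\ell_m(Y_k),0\}\qquad(k<m\le\infty).$$
So only indices at most $k$ are active at $Y_k$, and $f(Y_k,\cdot)=f^{(m)}(Y_k,\cdot)$ for all $m\ge k$. We show
by induction on $k$ that, on $\mathcal E$, round $k$ produces $(X_k,Y_k)$ for $f$ and for every $f^{(m)}$ with
$m\ge k-1$. By the induction hypothesis, all these runs have made the queries $Y_1,\dots,Y_{k-1}$. They have
received the same answers, so they all produce the same pair as the run on $f^{(k-1)}$.

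\medskip
We can now conclude. If $\epsilon_\infty=0$, then $\Prob(\ip b{X_k}\le\frac12)\ge\frac12$ for infinitely many
$k$. With probability at least $\frac12$, infinitely many of these events occur, whereas
$\ip b{x^*}\ge\frac34$. If $\epsilon_\infty>0$, then $\Prob(\ip b{X_k}>\frac12)>\frac12$ for all large $k$. With
probability at least $\frac12$, infinitely many of these events occur, whereas $\ip b{x^*}\le\frac14$. In both
cases $X_k$ fails to converge weakly to $x^*$ on an event of probability at least $\frac12$. Its intersection
with $\mathcal E$ has probability at least $\frac14$.
\end{proof}

\begin{corollary}\label{C2}
Suppose that the affine hull of $C$ is closed, and let $b\in C$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\ri C\ne\emptyset$.
\item[\rm(ii)] Some deterministic explicit method converges in norm to $P_{EP(f,C)}(b)$ for every $f$ that
satisfies A1--A3 on $C$ and has $EP(f,C)\ne\emptyset$.
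\item[\rm(iii)] Some explicit method converges weakly to $P_{EP(f,C)}(b)$, almost surely, for every
$f\in\mathcal M(C)$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{T1} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) holds because \eqref{W} implies A3.
Assume (iii). By Theorem \ref{T3} there is $y\in\icr C$. The convex cone generated by $C-y$ is then symmetric,
so it is the linear span of $C-y$. This span is closed by hypothesis, and hence equals $V_C$. Thus $V_C$ is the
union of the positive integer multiples of the closed, convex, symmetric set $(C-y)\cap(y-C)$. By Baire's
theorem, this set is a neighborhood of $0$ in $V_C$, so $y\in\ri C$.
\end{proof}

For example, (ii) holds for every closed ball and every polyhedron, while (iii) fails for the nonnegative cones
of $\ell^2$ and $L^2(0,1)$.

\section{An example}\label{example}
Let $A:H\to2^H$ be maximal monotone with domain $H$, let $\theta:H\to(0,\infty)$ be any function, and put
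$$f(x,y)=\theta(x)\max_{a\in A(x)}\ip a{y-x}.$$
The operator $A$ is locally bounded \cite{R} and has closed convex values. Hence the maximum is attained and A2
holds. For $\theta\equiv1$ the bifunction is monotone, so A1 holds for every $\theta$. To verify A3, suppose
that for each $t\in(0,1)$ some $a_t\in A(x+t(y-x))$ satisfies $\ip{a_t}{y-x}\ge0$. Along a sequence $t\to0$, the
$a_t$ converge weakly to some $a$. Maximality gives $a\in A(x)$, so $f(x,y)\ge0$. Thus Condition 1 holds with
$D=H$ for every closed convex $C$, although $\theta$ may be discontinuous everywhere and unbounded on every
ball.

For a concrete comparison, let $C=H=\ell^2$ with standard basis $\{e_k\}$, and take
$$A=\partial|\ip{e_1}\cdot|,\qquad\theta(x)=\frac1{1+\|x\|^2},\qquad S(x)=x,\qquad F(x)=x-e_1.$$
Then $\Omega=\{x:\ip{e_1}x=0\}$ and $x^*=0$. The bifunction has the following properties.
\begin{itemize}
\item It is not monotone, since $f(e_1,2e_1)+f(2e_1,e_1)=\frac12-\frac15>0$.
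\item It violates \eqref{W}, since $e_1+e_k\wto e_1$ but $f(e_1+e_k,0)=-\frac13>-\frac12=f(e_1,0)$ for $k\ge2$.
\item It violates \eqref{L}. For $x=z=te_1$ and $y=-te_1$, that condition would give
$4t/(1+t^2)\le4(c_1+c_2)t^2$ for all $t>0$.
\end{itemize}
By Theorems \ref{T1} and \ref{T2}, Algorithms \ref{Alg1} and \ref{Alg2} converge in norm to $0$ from every
starting point.

Both algorithms of \cite{H} reduce here to \eqref{EG} followed by $x_{n+1}=(1-\alpha_n)z_n+\alpha_ne_1$, with
$0<\alpha_n\to0$. This iteration does not converge in norm to $0$ for any $\rho>0$ and any $x_0$. Indeed,
suppose that $x_n\to0$, and put $\xi_n=\ip{e_1}{x_n}$. Then also $z_n\to0$. If $\xi_n=0$, then $z_n=x_n$ and
$\xi_{n+1}=\alpha_n>0$, so $\xi_n\ne0$ infinitely often. For such $n$,
$$y_n=x_n-\rho\,\theta(x_n)\sgn(\xi_n)e_1.$$
Once $n$ is large, the first coordinate of $y_n$ has the sign opposite to that of $\xi_n$. Hence
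$z_n=x_n+\rho\,\theta(y_n)\sgn(\xi_n)e_1$, and $\|z_n-x_n\|\to\rho/(1+\rho^2)>0$ along these indices. This is a
contradiction.

\section{Concluding}
We have shown that a strongly monotone variational inequality over the common solutions of pseudomonotone
equilibrium problems and demicontractive fixed point problems can be solved explicitly, with convergence in
norm, without Lipschitz-type or weak continuity of the bifunctions. It is enough that they be upper sign
continuous and that $C$ meet the relative interior of each of their domains. The added cost is an inner loop
whose length may grow arbitrarily slowly. For bifunctions given only on a set with closed affine hull, the
interior condition is also necessary. Our results give no rate of convergence. They also do not settle whether
A1--A3 alone suffice on sets, such as the Hilbert cube, that have nonempty intrinsic core but empty relative
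interior.

\end{document}
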